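# An Almost-Linear-Time Approximation Scheme for Non-Preemptive Speed Scaling on Laminar Instances

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study energy minimization on one speed-scalable processor. Every job has a volume, a release time, and a deadline, and must run without interruption. Running at speed $s$ takes power $s^\alpha$, for a fixed $\alpha>1$. The problem is strongly NP-hard even if the time windows form a laminar family, and for this case Huang and Ott gave a quasipolynomial-time approximation scheme.

We improve their result to a deterministic efficient polynomial-time approximation scheme. For a laminar instance with $n$ jobs and $B$-bit numbers, it finds a $(1+\epsilon)$-approximate schedule in time $2^{\mathrm{poly}(1/\epsilon)}\,n^{1+o(1)}B^{O(1)}$. We also show that laminarity cannot be dropped from this statement. Under the Exponential Time Hypothesis, instances with arbitrary windows have no approximation scheme with running time $2^{\mathrm{poly}(1/\epsilon)}(nB)^{O(1)}$.

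## 1 Introduction

A processor that can change its speed saves energy by working as slowly as its deadlines permit. The standard model for this is due to Yao, Demers, and Shenker [21]. Each job $j$ has a *volume* $v_j$, which must be processed within its *window* $[r_j,d_j)$. At speed $s$ the processor draws power $s^\alpha$, where $\alpha>1$ is a constant. The task is to complete all jobs with as little energy as possible.

If jobs may be interrupted, an optimal schedule can be found in polynomial time [21]. The *non-preemptive* problem is strongly NP-hard, already on *laminar* instances, in which any two windows are nested or disjoint [2]. Huang and Ott [13] gave a quasipolynomial-time approximation scheme (QPTAS) for laminar instances. Their dynamic program counts the jobs in each of $\Theta(\log n)$ size classes, so its table has $n^{\Theta(\log n)}$ entries for fixed $\epsilon$. We show that a table of almost linear size is enough.

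### 1.1 Our Results and Techniques

Both results concern a single processor and a fixed rational $\alpha>1$. We write $n$ for the number of jobs and $B$ for the bit length of the input numbers.

**Laminar Instances:** We give a deterministic $(1+\epsilon)$-approximation algorithm with running time
$$n\,B^{O(1)}\,2^{O(\epsilon^{-2\alpha-2}(\log\log n)^3)}\;\le\;2^{\mathrm{poly}(1/\epsilon)}\,n^{1+o(1)}B^{O(1)}$$
(Theorem 1). The exponent of $n$ in the second bound does not depend on $\epsilon$, so this is an efficient polynomial-time approximation scheme (EPTAS).

**General Instances:** Under the Exponential Time Hypothesis (ETH), there is a constant $c>0$ such that no approximation scheme for arbitrary windows runs in time $2^{2^{(1/\epsilon)^c}}(nB)^{O(1)}$ (Theorem 2). Under ETH, general instances are therefore strictly harder to approximate than laminar ones. The bound does not exclude slower polynomial-time schemes.

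The algorithm rests on three ideas. First, any known schedule can serve as a fallback for jobs that we fail to place. This lets us reject jobs at a penalty, and it splits the instance into independent parts in which penalties are roughly proportional to volumes. Second, we decompose the tree of windows to logarithmic depth and describe the jobs entering or leaving a part only approximately. We prove that an error in such a description costs no more than rejecting the same amount of volume. Third, we recompute the descriptions in the pattern of a binary counter. Each job is then affected only $O(\log\log n)$ times, and descriptions of $\mathrm{poly}(1/\epsilon,\log\log n)$ bits suffice.

### 1.2 Related Work

Antoniadis and Huang [2] gave the first constant-factor approximation for the non-preemptive problem. The factor was improved by Bampis et al. [3], by Cohen-Addad et al. [8], and by Bampis, Letsios, and Lucarelli [4]. After the work of Huang and Ott [13], Im and Shadloo [14] announced a QPTAS for arbitrary windows. These two schemes are the closest predecessors of ours.

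In load balancing, Muratore et al. [19] gave a PTAS for the makespan under nested assignment restrictions. Epstein and Levin [11] gave an EPTAS for the $\ell_p$-norm on related machines without such restrictions. Chen et al. [6] proved ETH lower bounds for approximation schemes for $\ell_p$-norm load balancing.

Several of our tools come from earlier work. The tree of windows, with truncated intervals to accommodate crossing jobs, is from [13]. The constraint that an execution interval contains no other window was used in [4, 8]. We also use shifting [12], grouping of items by total size [16], greedy packing of divisible sizes [7], balanced tree decompositions as in top trees [1], and the binary-counter method of Bentley and Saxe [5]. The lower bound pairs 1-in-3 clauses with 2-in-3 clauses, following Maack and Jansen [17]. It also uses book embeddings of subdivided graphs, for which stronger results than ours are known [10].

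### 1.3 Organization of the Paper

Section 2 fixes notation and reduces the problem to a variant with penalties. Section 3 presents the approximation scheme, and Section 4 the lower bound. The proofs of the lemmas and theorems are in the appendix.

## 2 Preliminaries and Notations

Let $\mathcal J$ be the set of $n\ge4$ jobs. The numbers $0\le r_j<d_j$ and $v_j\ge1$ are integers below $2^B$. We assume that $\epsilon$ is a sufficiently small power of two, and put
$$\beta:=\alpha-1,\qquad \delta:=\epsilon^\alpha,\qquad L:=B+\log n+\log(1/\epsilon).$$
Logarithms are binary, and hidden constants depend only on $\alpha$. Energies and penalties are evaluated up to a factor $1+\epsilon$, which affects only these constants.

By convexity, every job is best run at a uniform speed. A *schedule* $S$ is thus a family of disjoint intervals $I_j\subseteq[r_j,d_j)$. Job $j$ uses energy $E(S,j)=v_j^\alpha/|I_j|^\beta$, and $E(S)$ is the total. We fix an optimal schedule $S^*$, write $\mathrm{OPT}$ for its energy, and write $\mathrm{OPT}(X)$ for the energy it spends on a job set $X$.

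**Definition 1 (Partial Schedule).** *An interval $[l,r)$ is* admissible *if no job $j\in\mathcal J$ has $l<r_j$ and $d_j<r$. A* partial schedule *is a schedule for a subset of $\mathcal J$ that uses only admissible intervals.*

A schedule for all of $\mathcal J$ uses only admissible intervals. Subintervals of admissible intervals are admissible. The purpose of admissibility is that two partial schedules can always be merged.

**Lemma 1.** *Let $S_1,S_2$ be partial schedules for disjoint job sets. For a job $j$ of either one, let $o_j$ be the length of the part of $I_j$ covered by the other. With $O(n\log n)$ arithmetic operations one can compute a partial schedule in which each job of $S_1$ has length $|I_j|-\epsilon o_j$, and each job of $S_2$ has length $|I_j|-(1-\epsilon)o_j$.*

We say that $S_1$ has *priority* in this merge.

**Definition 2 (Penalty Instance).** *A* penalty instance *is a set $\mathcal J'\subseteq\mathcal J$ with penalties $\pi_j>0$ such that the ratios $\pi_j/v_j$ differ by a factor of at most $2^h$, where $h=O(\delta^{-1}\log(1/\epsilon))$. A partial schedule $S$ for a set $X\subseteq\mathcal J'$ is* good *if its endpoints are dyadic rationals of $O(L)$ bits and*
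$$E(S)+\pi(\mathcal J'\setminus X)\le(1+O(\epsilon))\,\mathrm{OPT}(\mathcal J')+O(\delta)\,\pi(\mathcal J').$$

**Lemma 2.** *A schedule for $\mathcal J$ with energy $(1+O(\epsilon))\mathrm{OPT}$ can be computed by finding good schedules for $O(L^2)$ penalty instances, with $nL^{O(1)}$ additional time.*

Neither lemma needs laminarity.

## 3 Laminar Instances

We now fix a penalty instance $\mathcal J'$ of a laminar instance and compute a good schedule for it. To see what has to be stored, consider the time that lies inside one window but outside a smaller one. This region interacts with the remaining jobs in two ways. It receives jobs from larger windows, which may run anywhere in it. It also sends some of its own jobs into the smaller window, where they may run anywhere. In both cases the exact windows of the jobs no longer matter, so it suffices to describe two multisets. We first define the regions and then the descriptions.

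**Definition 3 (Tree $T$).** *A* zone *is an interval between two consecutive release times or deadlines. Arrange the zones, the distinct windows of $\mathcal J$, and the whole time horizon in a tree by inclusion. Make the tree binary by joining neighboring siblings, and call its inner nodes* split nodes. *Directly above the node of each window, insert a chain with one* job node *for every job having this window. The interval of a node $u$ is denoted by $H_u$.*

The tree has $O(n)$ nodes, and its leaves are the zones. The two children of a split node partition its interval. A job node has one child, with the same interval.

**Definition 4 (Piece).** *An* exit *of a connected node set $P$ is a node outside $P$ whose parent is in $P$. We call $P$ a* piece *if it is a single node or has at most one exit.*

**Lemma 3.** *In time $O(n\log n)$, the tree $T$ can be split recursively into single nodes, with recursion depth $N=O(\log n)$. Each step removes one edge from a piece $P$ and leaves an upper piece $P_1$ and a lower piece $P_2$.*

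From now on, "piece" refers to this decomposition. Each node will receive one interval in which it runs jobs. Frames keep these intervals disjoint.

**Definition 5 (Frame and Slot).** *The* grid *of a node $u$ consists of the endpoints of $H_u$ and, for each integer $i$ with $|i|\le c_0L$, the multiples of $2^i$ within distance $2^{i+1}/\epsilon$ of these endpoints. Here $c_0$ is a sufficiently large constant. A* frame *of $u$ is a possibly empty subinterval of $H_u$ with endpoints in this grid.*

*Given frames for $u$ and its children, the* slot *of $u$ is a longest admissible interval that lies in the frame of $u$, avoids the frames of the children, and has its endpoints in the grids of $u$ and its children. It may be empty.*

A node has $O(L^2/\epsilon^2)$ frames.

Next we classify the jobs. Round each volume up to the nearest number $\hat v_j=\mu2^i$ with $i\in\mathbb Z$ and $\mu\in\{1,1+\epsilon,1+2\epsilon,\dots,2-\epsilon\}$. The *color* of $j$ is the pair $(\mu,\lceil\log(\pi_j/\hat v_j)\rceil)$. There are $O(h/\epsilon)$ colors.

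In each color, reject the jobs whose rounded volume is less than $\delta/n$ times the largest one. Their penalties sum to at most $2\delta\pi(\mathcal J')$. Let $\mathcal J''$ be the set of remaining jobs, and let $\nu_\gamma$ be their smallest rounded volume in color $\gamma$. A job $j\in\mathcal J''$ of this color has $\hat v_j=\nu_\gamma2^{i_j}$, where $0\le i_j\le C:=\lfloor\log(n/\delta)\rfloor$. We call $2^{i_j}$ its *size*. By the definition of colors, there is a number $\omega_\gamma$ such that all these jobs satisfy
$$\pi_j\le\omega_\gamma2^{i_j}\le2\pi_j.\tag{1}$$

**Definition 6 (Profile).** *A* profile *$\mathbf x$ has a nonnegative integer entry $\mathbf x(\gamma,i)$ for every color $\gamma$ and index $0\le i\le C$. It is* whole *if each $\mathbf x(\gamma,i)$ is a multiple of $2^i$. Put $\mathbf x^{\ge}(\gamma,i):=\sum_{i'\ge i}\mathbf x(\gamma,i')$. The* volume *and the* weight *of $\mathbf x$ are*
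$$\mathrm{vol}(\mathbf x):=\sum_\gamma\nu_\gamma\,\mathbf x^\ge(\gamma,0),\qquad\|\mathbf x\|:=\sum_\gamma\omega_\gamma\,\mathbf x^\ge(\gamma,0).$$
*The* overflow *of $\mathbf x$ over $\mathbf y$ is*
$$\Delta(\mathbf x,\mathbf y):=\sum_\gamma\omega_\gamma\max_i\big(\mathbf x^\ge(\gamma,i)-\mathbf y^\ge(\gamma,i)\big)_+ .$$

We identify a job set with the profile to which each of its jobs $j$ contributes its size, at its color and index $i_j$. The following facts are immediate, and we use them freely:
$$\Delta(\mathbf x,\mathbf 0)=\|\mathbf x\|,\qquad\Delta(\mathbf x,\mathbf z)\le\Delta(\mathbf x,\mathbf y)+\Delta(\mathbf y,\mathbf z),$$
$$\Delta(\mathbf x+\mathbf x',\mathbf y+\mathbf y')\le\Delta(\mathbf x,\mathbf y)+\Delta(\mathbf x',\mathbf y').$$
Because sizes divide each other, a job set can be split along a whole profile with no rounding loss.

**Lemma 4.** *Given a job set $X$ and a whole profile $\mathbf y$, a greedy pass partitions $X$ into an* accepted *set $X'$ and a* refused *set $X''$ such that $\Delta(X',\mathbf y)=0$, and $\Delta(X'',\mathbf z)\le\Delta(X,\mathbf y+\mathbf z)$ for every profile $\mathbf z$.*

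Let $q:=\lfloor\log N\rfloor+1$, $k:=\lceil q/\delta\rceil$, and $\kappa:=\lceil\log(N/\delta)\rceil$.

**Definition 7 (Compact Profile).** *A profile is* compact *if it has at most $2kq$ nonzero entries per color, and each entry is at most $n2^C$ and has at most $\kappa$ significant binary digits.*

**Dynamic Program.** The table has entries $\Gamma(P,\mathcal F,\mathbf s,\mathbf d)$, where:

- $P$ is a piece, and $\mathcal F$ gives a frame to its top node and to each of its exits.
- The *supply* $\mathbf s$ is a whole compact profile. It describes the room that $P$ offers to jobs from above.
- The *demand* $\mathbf d$ is a compact profile. It describes the jobs that $P$ sends through its exit. If $P$ has no exit, then $\mathbf d=\mathbf 0$.

Suppose $P=\{u\}$. The entry is $\infty$ unless the frame of $u$ contains the frames of its children. If it does, let $\lambda$ be the length of the slot of $u$, and let $J_u\subseteq\mathcal J''$ contain the job of $u$, if there is one. We set
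$$\Gamma(\{u\},\mathcal F,\mathbf s,\mathbf d):=\frac{\mathrm{vol}(\mathbf s)^\alpha}{\lambda^\beta}+\Delta(J_u,\mathbf d).\tag{2}$$
The fraction is $0$ if $\mathbf s=\mathbf 0$, and $\infty$ if $\mathbf s\ne\mathbf 0$ and $\lambda=0$.

Now suppose $P$ splits into $P_1$ and $P_2$. We choose a frame for the top node of $P_2$, which together with $\mathcal F$ determines $\mathcal F_1$ and $\mathcal F_2$. We choose supplies and demands for both parts. We also choose three compact profiles: $\mathbf a$ for the jobs that enter $P_2$ from above $P$, a whole profile $\mathbf b$ for the jobs of $P_1$ that run in $P_2$, and $\mathbf c$ for the jobs of $P_1$ that leave $P$. Then $\Gamma(P,\mathcal F,\mathbf s,\mathbf d)$ is the minimum, over all these choices, of
$$\begin{aligned}&\Gamma(P_1,\mathcal F_1,\mathbf s_1,\mathbf d_1)+\Gamma(P_2,\mathcal F_2,\mathbf s_2,\mathbf d_2)\\&\quad+\Delta(\mathbf d_1,\mathbf b+\mathbf c)+\Delta(\mathbf c+\mathbf d_2,\mathbf d)+\Delta(\mathbf s,\mathbf s_1+\mathbf a)+\Delta(\mathbf a+\mathbf b,\mathbf s_2).\end{aligned}\tag{3}$$

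Let $\Gamma^*$ be the entry for $P=T$, with the whole horizon as frame and $\mathbf s=\mathbf d=\mathbf 0$. The next two lemmas say that the overflow terms pay for all rejections, and that they can be kept small.

**Lemma 5.** *The choices attaining $\Gamma^*$ yield a partial schedule $S$ for a set $X\subseteq\mathcal J''$ with $E(S)+\pi(\mathcal J''\setminus X)\le\Gamma^*$.*

**Lemma 6.** $\Gamma^*\le(1+O(\epsilon))\,\mathrm{OPT}(\mathcal J')+O(\delta)\,\pi(\mathcal J')$.

Together with Lemma 2 and a count of the compact profiles, they give our main result.

**Theorem 1.** *For every fixed rational $\alpha>1$, non-preemptive speed scaling on one processor with laminar windows has a deterministic $(1+\epsilon)$-approximation algorithm with running time*
$$n\,B^{O(1)}\,2^{O(\epsilon^{-2\alpha-2}(\log\log n)^3)}\;\le\;2^{\mathrm{poly}(1/\epsilon)}\,n^{1+o(1)}B^{O(1)}.$$

## 4 General Instances

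This section shows that Theorem 1 does not extend to arbitrary windows unless ETH fails. ETH implies that 3SAT formulas with $m_0$ clauses cannot be decided in time $2^{o(m_0)}$ [15]. A *1-in-3 clause* $R(x,y,z)$ requires exactly one of three unnegated, not necessarily distinct variables to be true.

**Proposition 1 ([9, 20]).** *A 3SAT formula with $m_0$ clauses can be transformed in polynomial time into a system of $m$ 1-in-3 clauses, with $m_0\le m\le m_0\,\mathrm{polylog}(m_0)$ and $O(1)$ occurrences per variable. If the formula is satisfiable, so is the system. Otherwise every truth assignment violates $\Omega(m)$ clauses.*

For ordinary 3SAT clauses this is Dinur's PCP theorem [9], in the bounded-occurrence form stated in [18]. To pass to 1-in-3 clauses, replace each clause $x\vee y\vee z$ by $R(\neg x,a,b)\wedge R(y,b,c)\wedge R(\neg z,c,d)$. Express each negation $x'=\neg x$ by $R(x,x',f)\wedge R(f,f,t)$. All auxiliary variables are private to the clause.

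We form a multigraph of bounded degree. It has a vertex for each variable and two vertices $Q,\bar Q$ for each clause $Q$. Every occurrence of a variable in $Q$ gives a *positive* edge to $Q$ and a *negative* edge to $\bar Q$.

**Lemma 7.** *In polynomial time one can subdivide each edge $O(\log m)$ times, order all vertices on a line, and distribute the resulting edges, called* arcs, *over $p=O(\log m)$* pages, *so that no two arcs of a page cross or share an endpoint.*

**Construction.** We build a row of *cells*, each with a length, and jobs whose windows consist of consecutive cells. An *assignment* maps each job to a cell in its window. A cell of length $\ell$ that receives volume $V$ costs $V^\alpha/\ell^\beta$.

For $1\le t\le p+1$, put
$$s_t:=\frac12+\frac{t}{2(p+1)},\qquad\varphi_t(z):=z^\beta+\frac{\beta s_t^\alpha}{z}.$$
Since $\varphi_t'(z)=\beta z^{-2}(z^\alpha-s_t^\alpha)$, the minimum of $\varphi_t$ is $\varphi_t(s_t)=\alpha s_t^\beta$. For $t\le p$ we have $\varphi_t(1)<\alpha<3^\beta$, so there is a unique $\sigma_t\in(1,3)$ with $\varphi_t(\sigma_t)=\alpha$.

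Let $g\ge p$ be an integer parameter. List the arcs by decreasing page, and within a page by decreasing span. Give them integers $K_e$ in this order. The first value is $1$. The value after $K$ is $\lceil(1+1/g)K\rceil$ on the same page, and $24K$ if the page changes.

Each vertex is replaced, in the order of Lemma 7, by a run of cells consisting of hubs and ports.

- **Hubs.** A subdivision vertex or a vertex $Q$ has one *hub* cell of length $1$. A vertex $\bar Q$ has a hub of length $2$. A variable with $d$ occurrences has two adjacent hubs of length $d$, one for its positive and one for its negative edges. It also has a *switch job* of volume $d$, whose window consists of these two hubs.
- **Ports.** An arc $e$ on page $t$ has a *port* at each end, made of $K_e$ consecutive cells of length $1/(\sigma_tK_e)$. The ports of a hub lie on one side of it, with pages increasing away from the hub. At a variable, this is the side facing away from the other hub.
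- **Port jobs.** Each port of $e$ has $K_e$ jobs of volume $1/K_e$. Their window extends from the port to its hub, including both.
- **Arc jobs.** The arc $e$ has $K_e$ jobs of volume $s_t/(\sigma_tK_e)$. Their window extends from one of its ports to the other, including both.

The arc jobs are meant to fill one of their two ports and push the jobs of that port into its hub. In this way an arc transmits one bit. The other cells in the window of an arc job are either too short for it or meant to run at a higher speed.

**Lemma 8.** *There is an explicitly given number $E^*=O(m\log m)$ with the following property. If the formula is satisfiable, some assignment costs $E^*$. Otherwise every assignment costs at least $E^*+\Omega(m/(g^2\log m))$.*

A polylogarithmic $g$ already makes the number of jobs subexponential in $m_0$. This gives the lower bound.

**Theorem 2.** *Assume ETH. There is a constant $c>0$ such that, for every fixed rational $\alpha>1$, non-preemptive speed scaling on one processor with arbitrary windows has no deterministic approximation scheme with running time $2^{2^{(1/\epsilon)^c}}(nB)^{O(1)}$. In particular, it has none with running time $2^{\mathrm{poly}(1/\epsilon)}(nB)^{O(1)}$.*

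## 5 Conclusion

For laminar windows, the dependence on $n$ in Theorem 1 is optimal up to a factor $n^{o(1)}$. Under ETH, its dependence on $\epsilon$ cannot be matched for arbitrary windows. We have not tried to minimize the exponent of $1/\epsilon$. Our results leave open whether general instances have an EPTAS with a doubly exponential or larger dependence on $1/\epsilon$.

## A Proof of Lemma 1

The nonempty intersections of an interval of $S_1$ with an interval of $S_2$ are pairwise disjoint. We divide the length of each one between its two jobs, giving the share $1-\epsilon$ to the job of $S_1$ and the share $\epsilon$ to the job of $S_2$.

First consider two overlapping intervals of which neither contains the other. Cut their intersection in the stated proportion, and let each job keep the part adjacent to the rest of its interval. Do this for all such pairs. An interval contained in another one is not changed by these cuts, and remains contained in it.

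All remaining conflicts are between an *outer* interval $[l,r)$ and the *inner* intervals of the other schedule that it contains. If two intervals are equal, call the one from $S_2$ inner. Since $[l,r)$ is admissible, each inner job has $r_j\le l$ or $d_j\ge r$. Shorten each inner interval to its share. Pack those with $r_j\le l$ against $l$ and the others against $r$, preserving the order within both groups.

A job packed to the left starts at or after $l$ and ends no later than before, so it stays in its window. The right side is symmetric. The outer job takes the remaining middle part. All lengths are now as claimed, and every new interval lies in an admissible one. ∎

## B Proof of Lemma 2

We show how to turn any schedule $R$ for $\mathcal J$ into a schedule $R'$ for $\mathcal J$ with
$$E(R')\le(1+O(\epsilon))\,\mathrm{OPT}+O(\epsilon)\,E(R).\tag{4}$$
Let $p_j$ and $\sigma_j$ be the length and the speed of $j$ in $R$. Put $\pi_j:=\epsilon^{-\beta}E(R,j)$. Then $\pi_j/v_j=(\sigma_j/\epsilon)^\beta$ and $\delta\pi(\mathcal J)=\epsilon E(R)$.

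*Bands.* Let $\Lambda$ be the smallest power of two with $\Lambda^\beta\ge1/\epsilon$, and let $G:=2\Lambda/\epsilon^2$. The *level* of $j$ is $\lfloor\log_G\sigma_j\rfloor$. Among the residue classes of levels modulo $\lceil1/\delta\rceil$, set aside the one whose jobs have the least total penalty. This penalty is at most $\epsilon E(R)$.

The maximal runs of remaining levels divide the other jobs into *bands*. Let $\mathcal J_1,\mathcal J_2,\dots$ be the nonempty bands, by increasing speed. Speeds in one band differ by a factor of at most $G^{\lceil1/\delta\rceil}$, so each band is a penalty instance. Speeds in different bands differ by a factor of at least $G$.

Compute a good schedule $S_b$ for each band $\mathcal J_b$. Remove every job whose length is below $\epsilon p_j$; its energy exceeds its penalty. Shorten every interval longer than $\Lambda p_j$ to that length; the job then uses energy at most $\epsilon E(R,j)$. Now each job $j$ of $S_b$ has speed between $\sigma_j/\Lambda$ and $\sigma_j/\epsilon$. If $U$ is the set of jobs in no $S_b$, then
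$$\sum_bE(S_b)+\pi(U)\le(1+O(\epsilon))\,\mathrm{OPT}+O(\epsilon)\,E(R).\tag{5}$$

*Merging.* Let $M_1:=S_1$, and obtain $M_b$ by merging $S_b$ with $M_{b-1}$, giving priority to $S_b$. Put $z_b:=\max_{j\in\mathcal J_b}\sigma_j$. By induction, all speeds in $M_b$ are at most $2z_b/\epsilon$. Indeed, jobs of $S_b$ speed up by a factor of at most $2$, and jobs of $M_{b-1}$ reach speed at most $2z_{b-1}/\epsilon^2\le2z_b/\epsilon$.

Consider a job of $M_{b-1}$ with length $p$, speed $z$, and overlap $o$. Its energy after the merge is a convex function of $o\in[0,p]$ with value $\epsilon^{-\beta}z^\alpha p$ at $o=p$. So its energy grows by at most $\epsilon^{-\beta}z^\alpha o$. The overlaps sum to at most the total length of $S_b$. This is at most $E(S_b)\,(\Lambda/(Gz_{b-1}))^\alpha$, since all speeds in $S_b$ are at least $Gz_{b-1}/\Lambda$. The jobs of $M_{b-1}$ therefore gain energy at most
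$$\epsilon^{-\beta}\Big(\frac{2\Lambda}{\epsilon G}\Big)^\alpha E(S_b)=\epsilon E(S_b).$$
Hence $E(M_b)\le E(M_{b-1})+\big((1-\epsilon)^{-\beta}+\epsilon\big)E(S_b)$.

Finally, merge the last $M_b$, with priority, with the restriction of $R$ to $U$. The energy of $M_b$ grows by a factor of at most $(1-\epsilon)^{-\beta}$. A job $j\in U$ receives length at least $\epsilon p_j$, and so uses energy at most $\pi_j$. With (5), this proves (4).

*Iteration.* Number the jobs $1,\dots,n$ and let $n':=2^{\lceil\log n\rceil}$. Start with the schedule that gives job $j$ the interval $[r_j+(j-1)/n',\,r_j+j/n')$. Its energy is $2^{O(L)}$, while $\mathrm{OPT}\ge2^{-\beta B}$. For small $\epsilon$, the coefficient of $E(R)$ in (4) is at most $1/2$. So $O(L)$ rounds reach energy $(1+O(\epsilon))\mathrm{OPT}$.

Throughout, $E(R)\le2^{O(L)}$, so $2^{-B}\le\sigma_j\le2^{O(L)}$. Each round thus has $O(L)$ bands. Every merge adds $\log(1/\epsilon)$ bits to the dyadic endpoints, so all numbers have $L^{O(1)}$ bits. ∎

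## C Proof of Lemma 3

Let $P$ be a piece with at least two nodes. Suppose first that it has no exit. Since all degrees are at most three, some edge splits it into parts with at most $\frac34|P|$ nodes each. The upper part has one exit and the lower part has none.

Otherwise, let $u_1,\dots,u_t$ be the path from the top of $P$ to the parent of its exit. Choose $u_i$ so that the part of $P$ outside the subtree of $u_i$ and the part inside the subtree of $u_{i+1}$ each have at most $|P|/2$ nodes. Remove the edge $u_{i-1}u_i$ and then the edge $u_iu_{i+1}$, if they exist. Every part created has one exit.

The middle part consists of $u_i$ and possibly a complete subtree below it. Separate this subtree from $u_i$. It has no exit, so the first case applies to it.

Thus four steps reduce every part to a single node or to at most $\frac34|P|$ nodes. Each step takes time linear in the size of its piece. ∎

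## D Proof of Lemma 4

We treat each color separately and omit it from the notation. Scan the jobs by decreasing size. Accept a job of size $2^i$ if the total accepted size, including this job, is at most $\mathbf y^\ge(i)$. Then $\Delta(X',\mathbf y)=0$.

Suppose a job of size $2^{i'}$ is refused. At that moment, the accepted total and $\mathbf y^\ge(i')$ are both multiples of $2^{i'}$ and differ by less than $2^{i'}$. So they are equal, and $(X')^\ge(i')=\mathbf y^\ge(i')$.

Now take any $i$ with $(X'')^\ge(i)>0$. Let $i'\ge i$ be the smallest such index at which a job is refused. Then
$$(X'')^\ge(i)-\mathbf z^\ge(i)\le(X'')^\ge(i')-\mathbf z^\ge(i')=X^\ge(i')-(\mathbf y+\mathbf z)^\ge(i').$$
Taking maxima and summing over the colors proves the claim. ∎

## E Proof of Lemma 5

The choices give each node one frame, and the frames are nested along the tree. The slot of a node avoids the frames of its children, and hence the slots of all its descendants. Incomparable nodes have disjoint intervals. So the slots are pairwise disjoint. We fill them in two passes.

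*Upward pass.* For each piece $P$ we construct a set $U_P$ of waiting jobs whose job nodes are ancestors of the exit of $P$. For a single node, $U_{\{u\}}:=J_u$. For a larger piece, apply Lemma 4 to $U_{P_1}$ and $\mathbf b$. Let $Y_P$ be the accepted set, and let $U_P$ consist of the refused set and $U_{P_2}$.

If $P_1$ has two exits, it is a split node and $U_{P_1}$ is empty. Otherwise its only exit is the top of $P_2$. In both cases, the job nodes of $U_{P_1}$ are ancestors of all nodes of $P_2$ and of any exit of $P$. This maintains the invariant. By Lemma 4,
$$\Delta(U_P,\mathbf d)\le\Delta(U_{P_1},\mathbf d_1)+\Delta(U_{P_2},\mathbf d_2)+\Delta(\mathbf d_1,\mathbf b+\mathbf c)+\Delta(\mathbf c+\mathbf d_2,\mathbf d).$$

If $P$ has no exit, reject $U_P$ and reset it to the empty set. Here $\mathbf d=\mathbf 0$, so the rejected weight equals $\Delta(U_P,\mathbf d)$, and this term drops to zero. By induction, the weight rejected in this pass is at most the sum of all overflow terms in (2) and of the first two overflow terms of every step (3). Every job is now rejected or belongs to exactly one set $Y_P$.

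*Downward pass.* For each piece $P$ we construct a set $X_P$ of jobs whose windows contain $H_u$ for all $u\in P$. Start with $X_T:=\emptyset$. If $P$ splits, apply Lemma 4 to $X_P$ and $\mathbf s_1$. Let $X_{P_1}$ be the accepted set, and let $X_{P_2}$ consist of the refused set and $Y_P$. Since $\Delta(Y_P,\mathbf b)=0$,
$$\Delta(X_{P_1},\mathbf s_1)+\Delta(X_{P_2},\mathbf s_2)\le\Delta(X_P,\mathbf s)+\Delta(\mathbf s,\mathbf s_1+\mathbf a)+\Delta(\mathbf a+\mathbf b,\mathbf s_2).$$

At a single node $u$, apply Lemma 4 to $X_{\{u\}}$ and $\mathbf s$, and reject the refused jobs. Their weight is at most $\Delta(X_{\{u\}},\mathbf s)$. Summing the last display over all pieces, the weight rejected in this pass is at most the sum of the last two overflow terms of every step (3).

The jobs accepted at $u$ have total volume at most $\mathrm{vol}(\mathbf s)$. Run them consecutively in the slot of $u$, at a common speed. This costs at most the first term of (2). By (1), the penalty of a rejected job is at most its weight, and the lemma follows. ∎

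## F Proof of Lemma 6

We derive choices for the dynamic program from $S^*$, restricted to $\mathcal J''$.

*Step 1: Frames.* For each job $j$, choose $i$ with $2^i\le\epsilon|I_j|<2^{i+1}$, and round both ends of $I_j$ inward to multiples of $2^i$. This raises its energy by a factor of at most $(1-2\epsilon)^{-\beta}$, and the new length is below $2^{i+1}/\epsilon$. Since $\mathrm{OPT}\le2^{O(L)}$, all lengths are at least $2^{-O(L)}$, so $|i|\le c_0L$.

The *owner* of $j$ is the lowest node whose interval contains the rounded $I_j$. It is a leaf or a split node, and it lies below the job node of $j$. Let $F_u$ be $H_u$ minus the intervals of all jobs owned by proper ancestors of $u$. None of these intervals is contained in $H_u$, so each one that meets $H_u$ removes a prefix or a suffix. An endpoint of such an interval inside $H_u$ belongs to the grid of $u$. Hence $F_u$ is a frame, and these frames are nested.

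For a leaf $u$, the frame $F_u$ is admissible and contains the intervals of all jobs owned by $u$. A split node owns at most one job, since an owned interval has the common endpoint of the two children in its interior. That interval is a candidate for the slot. By convexity, running the jobs of each node in its slot with their rounded volumes therefore costs in total at most
$$(1+\epsilon)^\alpha(1-2\epsilon)^{-\beta}\,\mathrm{OPT}(\mathcal J').\tag{6}$$

*Step 2: Job sets.* Let $\mathrm{Out}(P)$ contain the jobs with job node in $P$ and owner outside $P$. Let $\mathrm{In}(P)$ contain those with owner in $P$ and job node outside $P$. If $P$ splits, let $\mathrm{Mid}(P)$ contain those with job node in $P_1$ and owner in $P_2$. No job has its job node in $P_2$ and its owner in $P_1$. So there are sets $A_P$ and $C_P$ with
$$\begin{aligned}\mathrm{Out}(P_1)&=\mathrm{Mid}(P)\sqcup C_P,&\mathrm{Out}(P)&=C_P\sqcup\mathrm{Out}(P_2),\\\mathrm{In}(P)&=\mathrm{In}(P_1)\sqcup A_P,&\mathrm{In}(P_2)&=A_P\sqcup\mathrm{Mid}(P).\end{aligned}\tag{7}$$
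The profiles of these sets would have no overflow, but they need not be compact.

Call a job *active* in $P$ if it lies in $\mathrm{In}(P)\cup\mathrm{Out}(P)$. Each job $j$ belongs to $\mathrm{Mid}(P)$ for exactly one piece $P$. Let $t_j$ be the depth of that piece in the decomposition, where $T$ has depth $0$. The job is active exactly along the two paths of the decomposition that lead from $P_1$ to its job node and from $P_2$ to its owner.

*Step 3: The binary counter.* Let $j$ be active in a piece $P$ of depth $t>t_j$. Its *rank* in $P$ is the position of the highest bit in which $t_j$ and $t$ differ, a number in $\{0,\dots,q-1\}$. Let $\rho$ be the number of trailing zeros of $t$. We call $j$ *fresh* in $P$ if its rank is $\rho$.

The numbers $t$ and $t-1$ agree in all bits above position $\rho$. There are two cases.

- If $t_j$ differs from them in such a bit, then $j$ is not fresh. It is active in the parent piece and has the same rank there.
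- Otherwise bit $\rho$ of $t_j$ is zero, because $t_j<t$. So $j$ is fresh, and either $t_j=t-1$ or its rank in the parent piece is smaller than $\rho$.

Hence a job is fresh at most $q$ times on each of its two paths. Writing $\mathrm{Fr}(P)$ for the set of jobs that are fresh in $P$, we obtain
$$\sum_P\|\mathrm{Fr}(P)\|\le2q\,\|\mathcal J''\|.\tag{8}$$
Moreover, all jobs of a given rank $\rho'$ in $P$ were last fresh in the same piece. This is the deepest ancestor of $P$, possibly $P$ itself, whose depth has exactly $\rho'$ trailing zeros.

*Step 4: Labels.* Each job active in $P$ gets a lower and an upper *label*, which are indices with $i_j$ between them. A job that is not fresh keeps its labels from the parent piece.

Consider the fresh jobs of one color, and let $V>0$ be their total size. Partition $0,\dots,C$ greedily into ranges of consecutive indices. Each range starts with one index and is extended as long as its fresh jobs have total size at most $V/k$. Two consecutive ranges together exceed $V/k$, so there are at most $2k$ ranges. The labels of a fresh job are the two ends of its range. By Step 3, the jobs active in $P$ use at most $2kq$ lower and $2kq$ upper labels per color.

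For a set $Y$ of active jobs, let $Y_P^\downarrow$ and $Y_P^\uparrow$ be the profiles in which each job contributes its true size at its lower or upper label, respectively. The profile $Y_P^\downarrow$ is whole, since the size of a job is a multiple of every smaller power of two. Put $\eta(P):=\|\mathrm{Fr}(P)\|/k$. Then
$$\Delta(Y_P^\downarrow,Y)=\Delta(Y,Y_P^\uparrow)=0,\tag{9}$$
$$\Delta(Y,Y_P^\downarrow)\le\eta(P)\quad\text{and}\quad\Delta(Y_P^\uparrow,Y)\le\eta(P)\qquad\text{if }Y\subseteq\mathrm{Fr}(P).\tag{10}$$
For (10), fix a color and a threshold $i$. Labels can move a fresh job across this threshold only if its range contains both $i-1$ and $i$. At most one range does, and its jobs have total size at most $V/k$.

*Step 5: Overflow.* For each piece $P$, take
$$\mathbf s=\mathrm{In}(P)_P^\downarrow,\quad\mathbf d=\mathrm{Out}(P)_P^\uparrow,\quad\mathbf a=(A_P)_P^\downarrow,\quad\mathbf b=\mathrm{Mid}(P)_{P_2}^\downarrow,\quad\mathbf c=(C_P)_P^\uparrow.$$
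A piece without exit has $\mathbf d=\mathbf 0$, and $T$ also has $\mathbf s=\mathbf 0$.

By (7), both arguments of each overflow term in (3) come from the same job set. A job with inherited labels contributes equally to both arguments and cancels. The jobs of $\mathrm{Mid}(P)$ are fresh in both $P_1$ and $P_2$. For the jobs that do not cancel, apply the triangle inequality through their true profile, and use (9) and (10). This gives
$$\begin{aligned}\Delta(\mathbf d_1,\mathbf b+\mathbf c)&\le\eta(P_1)+\eta(P_2),&\Delta(\mathbf c+\mathbf d_2,\mathbf d)&\le\eta(P_2),\\\Delta(\mathbf s,\mathbf s_1+\mathbf a)&\le\eta(P_1),&\Delta(\mathbf a+\mathbf b,\mathbf s_2)&\le\eta(P_2).\end{aligned}$$
By (8), these terms sum over all pieces to at most $6q\|\mathcal J''\|/k\le6\delta\|\mathcal J''\|$. The overflow terms in (2) vanish by (9).

*Step 6: Truncation.* Round every entry down to its $\kappa$ leading binary digits. All profiles become compact, and whole profiles stay whole. The demand of a job node does not change, since its only entry is a power of two.

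Each overflow term in (3) grows by at most $2^{1-\kappa}$ times the weight of its second argument. For each of the four terms, the job sets belonging to different pieces of one depth are disjoint. So the total growth is at most $4N\,2^{1-\kappa}\|\mathcal J''\|\le8\delta\|\mathcal J''\|$.

The supply of a single node has volume at most the rounded volume of the jobs it owns. So the energy terms in (2) sum to at most (6). Since $\|\mathcal J''\|\le2\pi(\mathcal J')$ by (1), the lemma follows. ∎

## G Proof of Theorem 1

Consider one penalty instance. In the schedule of Lemma 5, every interval has length at least $2^{-O(L)}$. Rounding its ends inward to dyadic rationals of $O(L)$ bits therefore costs a factor $1+O(\epsilon)$. By Lemma 6 and the bound $\pi(\mathcal J'\setminus\mathcal J'')\le2\delta\pi(\mathcal J')$, the result is good. Lemma 2 gives energy $(1+O(\epsilon))\mathrm{OPT}$, and we rescale $\epsilon$ by a constant.

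Let $K$ be the number of compact profiles. A nonzero entry is specified by its index, its leading digits, and its binary exponent. This takes $O(\log\log n+\log(1/\epsilon))$ bits. There are $O(\epsilon^{-\alpha-1}\log(1/\epsilon))$ colors, each with at most $2kq=O(\epsilon^{-\alpha}(\log\log n)^2)$ nonzero entries. Hence
$$\log K=O\big(\epsilon^{-2\alpha-2}(\log\log n)^3\big).$$

There are $O(n)$ pieces. For each one we enumerate at most nine profiles and a constant number of frames and grid points. Admissibility can be tested by binary search, after sorting the jobs by release time and storing suffix minima of their deadlines. So the table takes time $nK^9(L/\epsilon)^{O(1)}$. The two passes of Lemma 5 handle each job $O(N)$ times.

Multiplying by the $O(L^2)$ penalty instances gives the first time bound. The inequality $xy^3\le x^4+y^4$ shows that it is at most $2^{O(\epsilon^{-8\alpha-8})}\,n\,2^{(\log\log n)^4}B^{O(1)}$, which gives the second. ∎

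## H Proof of Lemma 7

Arrange blocks $0,\dots,2^D-1$ on a line, with $D=O(\log m)$, and put each original vertex in its own block. For $1\le t\le D$, let $f_t$ flip the lowest $t$ bits of a block number. It reflects every aligned group of $2^t$ blocks, and it always changes the parity.

Route an edge from block $x$ to block $y$ as follows. For $t=D,\dots,1$, apply $f_t$ if the $t$-th lowest bit of the current block differs from that of $y$. Put a new subdivision vertex in every block visited, including $x$ and $y$, and put the arc of step $f_t$ on page $t$.

Number the original edges. Within a block, order the subdivision vertices by edge number, increasingly in even blocks and decreasingly in odd blocks. Two arcs of page $t$ between the same two blocks are then nested. Arcs between different pairs of blocks are nested or disjoint, because $f_t$ is a reflection. Each route uses each page at most once, so no two arcs of a page share an endpoint.

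Each original vertex still has to be joined to $O(1)$ subdivision vertices in its own block. Put these arcs on distinct pages among $O(1)$ additional ones. ∎

## I Proof of Lemma 8

Regard the hubs as cells of page $p+1$, for which $s_{p+1}=1$. Give a cell of page $t$ and length $\ell$ the *rent* $\beta s_t^\alpha\ell$. Give each job a *price* $y_jv_j$, where $y_j=\alpha s_t^\beta$ for an arc job of page $t$ and $y_j=\alpha$ for every other job. Let $E^*$ be the sum of all prices minus the sum of all rents. Both sums are $O(m\log m)$.

The *slack* of a cell is its cost, plus its rent, minus the prices of its jobs. An assignment with total slack $Z$ thus costs $E^*+Z$. The slack of an empty cell is its rent. A nonempty cell of page $t$ with speed $z=V/\ell$ has slack
$$\sum_{j\text{ in the cell}}v_j\,\big(\varphi_t(z)-y_j\big).$$
We call $\varphi_t(z)-y_j$ the *excess* of $j$.

*Proper and improper jobs.* A job is *proper* if it is a switch job, a port job in its own port or hub, or an arc job in one of its two ports. Proper jobs have nonnegative excess. For a port job in its port, this holds because $z\ge\sigma_t$. In the other cases, $y_j$ is the minimum of $\varphi_t$.

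An improper job of an arc $e$ on page $t$ falls into one of three cases.

1. It is in a cell of a lower page. Its volume is at least $1/(6K_e)$, and the cell has length at most $1/(24K_e)$. So $z\ge4$, and the excess is at least $4^\beta-\alpha>0$.
2. It is an arc job in a cell of a higher page. The excess is at least $\alpha(s_{t+1}^\beta-s_t^\beta)=\Omega(1/p)$.
3. It is an arc job in a port of another arc $e'$ on page $t$. By Lemma 7, $e'$ is nested inside $e$, so $K_{e'}\ge(1+1/g)K_e$. Then $z\ge(1+1/g)s_t$, and the excess is $\Omega(1/g^2)$.

So all slacks are nonnegative, and the improper jobs have total volume $O(g^2Z)$.

*Satisfiable formulas.* Take a satisfying truth assignment. Put each switch job in the positive hub if its variable is true, and in the negative hub otherwise. Orient each subdivided edge away from its variable if it starts at the hub with the switch job, and towards the variable otherwise. For each arc, leave the port jobs at the tail in their port, put the arc jobs in the port at the head, and put the port jobs at the head in their hub. In the ports, use one job per cell.

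Every hub now has load equal to its length. In particular, $Q$ receives one unit from its true variable, and $\bar Q$ receives two units from the false ones. All slacks are zero, so the cost is $E^*$.

*Unsatisfiable formulas.* Take any assignment, and delete its improper jobs. This raises the total slack by at most $\alpha$ times the deleted volume. So the new slacks, which are still nonnegative, sum to $O(g^2Z)$.

A port cell of $e$ that now holds $a$ jobs has slack $\Omega(|a-1|/K_e)$. For $a=0$, this is its rent. For $a\ge2$, each job runs at least $1/2$ faster than it would alone. Alone it would have speed $s_t$ or $\sigma_t$ and excess zero, so the formula for $\varphi_t'$ shows that its excess is $\Omega(1)$.

For an arc $e=uw$, let $x_{e,u}\in[0,1]$ be the volume of the jobs of its port at $u$ that are in their hub. Define the *error* of $e$ as $|1-x_{e,u}-x_{e,w}|\le1$. The $2K_e$ cells of its ports hold $K_e(3-x_{e,u}-x_{e,w})$ jobs, less the deleted jobs of $e$. So the error is at most a constant times the sum of the slack of these cells and the deleted volume of $e$.

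Define the error of a hub with length $\ell$ and load $V$ as $|V-\ell|$. Its slack is $\ell(z^\alpha-\alpha z+\beta)$ with $z=V/\ell$. This is $\Omega(|V-\ell|^2)$, since $\ell\ge1$ and both $\ell$ and $V$ are bounded. Altogether,
$$\sum_{\text{arcs and hubs}}\mathrm{error}^2=O(g^2Z).\tag{11}$$

Declare a variable true if its switch job is in its positive hub. If it is true, each $x$-value at that hub is at most the error of the hub. If it is false, each is at least $1$ minus that error. Along a subdivided edge, the two $x$-values of each arc sum to $1$ up to its error, and so do the two at each subdivision vertex. Hence the $x$-value at the clause end of a positive edge equals the truth value of its variable, up to the errors of the variable's hub and of the path.

The three $x$-values at the hub of $Q$ sum to $1$ up to its error. So if $Q$ is violated, the errors of the $O(\log m)$ arcs and hubs on its three positive edges sum to $\Omega(1)$. By the Cauchy–Schwarz inequality, their squares sum to $\Omega(1/\log m)$. There are $\Omega(m)$ violated clauses, and each arc or hub is counted for $O(1)$ of them. Now (11) gives $Z=\Omega(m/(g^2\log m))$. ∎

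## J Proof of Theorem 2

Lay out the cells on the time axis, with a gap of length $\tau$ between consecutive cells. For each gap, add a *separator job* of volume $\tau$ whose window is that gap. Every other window runs from the start of its first cell to the end of its last. Let $\tau$ be $m^{-2}$ times the smallest cell length, divided by the number of cells.

An assignment yields a schedule whose energy exceeds its cost by at most $m^{-2}$. Conversely, in any schedule, no other job covers a whole gap. So each such job meets at most one cell, and lies within some cell of its window extended by the two adjacent gaps. Assign it to that cell. By convexity, the jobs assigned to a cell of length $\ell$ use energy at least $V^\alpha/(\ell+2\tau)^\beta$, which is at least $1-O(m^{-2})$ times the cost of the cell.

Round all cell lengths, gap lengths, and volumes to dyadic rationals with relative error at most $m^{-2}$. This changes the preceding bounds by a factor $1\pm O(m^{-2})$. By Lemma 8,
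$$\mathrm{OPT}\le E^*+o(1)\qquad\text{or}\qquad\mathrm{OPT}\ge E^*+\Omega\Big(\frac{m}{g^2\log m}\Big)-o(1),$$
according to whether the formula is satisfiable or not. Multiplying all times and volumes by a common factor makes them integers, and multiplies all energies by the same factor.

Let $M=O(m\log m)$ be the number of arcs. Along the list of arcs, $K_e+g$ grows by a factor of at most $1+1/g$ within a page, and at most $24$ between pages. So $K_e\le(g+1)\exp(M/g)\,24^p$ for every arc. Choose $g=\lceil\log^am_0\rceil$, with an absolute constant $a$ so large that $g\ge p$ and $M/g\le m_0/\log m_0$ for large $m_0$. Then $n=2^{O(m_0/\log m_0)}$ and $B=O(\log n)$, and the instance can be built in time $2^{o(m_0)}$.

Since $E^*=O(m\log m)$, a $(1+\epsilon)$-approximation distinguishes the two cases for some $\epsilon=\Omega(1/(g^2\log^2m))$. For large $m_0$ we have $1/\epsilon\le(\log m_0)^{2a+3}$. Put $c:=1/(4a+6)$. A scheme with the running time in the theorem would decide the formula in time
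$$2^{2^{\sqrt{\log m_0}}}\cdot2^{O(m_0/\log m_0)}=2^{o(m_0)},$$
contradicting ETH. ∎
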